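\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\ns}{\mathbin{\#}}
\newcommand{\inner}[2]{\langle#1,#2\rangle}

\title{Expected path length from finitely many Riemannian metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A stochastic generative model with $n$ outputs induces a random Riemannian metric on its $d$-dimensional latent space. The expected metric reproduces expected lengths up to a relative error of order $1/n$. We ask how many deterministic metrics one must average lengths over to do better. For Gaussian process latent variable models with RBF kernel, fewer than $d$ metrics cannot improve the rate, and $d$ metrics can when $d=2,4,8$. For the linear kernel we find two exact thresholds. Several metrics are no better than one until their number admits a nonsingular bilinear map, and realizations of the process cannot improve the rate until their number admits a Hurwitz sums of squares formula. For general independent outputs, the number of metrics needed has order $d^2$.
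\end{abstract}

\section{Introduction}\label{sec:intro}
A generative model $f:Z\to\RR^n$ lets us measure a curve in the latent space $Z\subseteq\RR^d$ by the length of its image. This length does not depend on the latent coordinates. When $f$ is a stochastic process the length is random, and its mean, the \emph{expected length}, is the natural summary. The tools of Riemannian geometry apply to deterministic metrics, so it is useful to know how well such metrics can represent it.

\textbf{A single metric.} The usual choice is the expected metric \cite{THVL14,AHH18}. Eklund and Hauberg \cite[Prop.~4.6]{EH19} proved that it overestimates expected length by a relative amount $\OO(1/n)$ if the outputs are independent with bounded moments. Pouplin et al.\ \cite{PEEH23} identified expected length as a Finsler length. For Gaussian processes they gave a closed form and again found the rate $\OO(1/n)$. These works do not say what is required to get below this rate.

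\textbf{Ensembles.} The next simplest object is a random metric with finitely many values. We call it an \emph{ensemble}; the decoder ensembles of Syrota et al.\ \cite{SMH24} give examples. Its expected length is a weighted sum of $k$ Riemannian lengths. At one latent point, we are then approximating a convex body by a Minkowski sum of $k$ ellipsoids. General results on zonoids and sums of norms \cite{BLM89,JLLS23} provide such approximations, with $k$ growing as the error decreases. For a single Gaussian output, the body has been compared with one ellipsoid in \cite{M22,RZ26}. Our question is what happens when $k$ is fixed and $n$ grows.

\textbf{In this paper}, we study the least relative error $e_k$ of an ensemble with $k$ members, uniformly over curves. Members and weights may be chosen freely for each $n$. We obtain the following.
\begin{itemize}
\item \textbf{Independent outputs:} the number of members needed to guarantee $e_k=o(1/n)$ has order $d^2$. For $e_k=o(n^{-p})$ it has order at least $d^{2p}$ and at most $d^{4p+3}$ (Propositions~\ref{prop:upper} and~\ref{prop:lower}).
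\item \textbf{The RBF kernel:} for a Gaussian process latent variable model (GPLVM) with nontrivial data, every ensemble with fewer than $d$ members has error at least of order $1/n$. If $d=2,4,8$, then $d$ members give $\OO(n^{-3/2})$ (Proposition~\ref{prop:rbf}).
\item \textbf{The linear kernel:} let there be $r$ noise free observations, with $d=r+s$. Then $e_k=e_1$ exactly when there is no nonsingular bilinear map $\RR^r\times\RR^s\to\RR^{k-1}$. Moreover, $k$ realizations of the process can reach error $o(1/n)$ exactly when there is an identity
\[
(x_1^2+\dots+x_r^2)(y_1^2+\dots+y_s^2)=\beta_1(x,y)^2+\dots+\beta_{k-1}(x,y)^2
\]
with real bilinear forms $\beta_i$ (Propositions~\ref{prop:first} and~\ref{prop:second}).
\end{itemize}
Thus, in the simplest GPLVM, counting the realizations needed to improve on \cite{EH19} is the same as solving the Hurwitz problem over the reals.

We begin with a primer on bilinear maps (Sec.~\ref{sec:primer}). We then define ensembles and exhibit a constraint that all small ones obey (Sec.~\ref{sec:ensembles}). General processes are treated in Sec.~\ref{sec:rates} and Gaussian processes in Sec.~\ref{sec:gp}.

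\section{Bilinear maps}\label{sec:primer}
Let $\beta:\RR^r\times\RR^s\to\RR^m$ be bilinear, with $r,s\geq1$. The facts in this section are covered in \cite{S00}.

\textbf{Nonsingular maps.} The map $\beta$ is \emph{nonsingular} if $\beta(x,y)\neq0$ whenever $x\neq0$ and $y\neq0$. The least $m$ for which such a map exists is denoted $r\ns s$. Linear algebra and multiplication of polynomials give
\[
\max(r,s)\leq r\ns s\leq r+s-1 .
\]
Finer lower bounds come from topology. For instance, $r\ns r=r$ only for $r=1,2,4,8$, by the theorem of Bott, Milnor and Kervaire.

\textbf{Normed maps.} The map $\beta$ is \emph{normed} if $\|\beta(x,y)\|=\|x\|\|y\|$. The least possible $m$ is denoted $r*s$, and finding it is the \emph{Hurwitz problem}. Clearly $r\ns s\leq r*s\leq rs$. Multiplication of complex numbers, quaternions and octonions is normed, and the Hurwitz--Radon formulas give $d*d=\OO(d^2/\log d)$.

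\textbf{Known values.} If $\min(r,s)\leq9$, then $r\ns s=r*s$. The common value is the least $m$ with $(a+b)^m=0$ in $\mathbb{F}_2[a,b]/(a^r,b^s)$. In general the two numbers differ: $16\ns16=23$, whereas $29\leq16*16\leq32$ \cite{L85,LY89}.

\section{Ensembles of Riemannian metrics}\label{sec:ensembles}
Let $Z\subseteq\RR^d$ be open, with $d\geq2$, and let
\[
\phi_n=n^{-1/2}(f_1,\dots,f_n):Z\to\RR^n
\]
be a stochastic process with smooth sample paths. For a symmetric matrix $g$ we write $g(x,y)=x^Tgy$ and $g(v)=g(v,v)$. The random metric is $M=J_{\phi_n}^TJ_{\phi_n}$. We assume that the expected metric $G=\EE(M)$ is smooth and positive definite. The expected length of a smooth immersed curve $c:[0,1]\to Z$ is
\[
l(c)=\int_0^1F_{c(t)}(\dot c(t))\,\mathrm{d}t,\qquad F_z(v)=\EE\sqrt{M_z(v)} .
\]
The function $F$ is continuous by uniform integrability, and positive for $v\neq0$. We call $v$ a \emph{unit vector} at $z$ if $G_z(v)=1$. The indices $z$ and $n$ are often omitted.

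\begin{definition}
An ensemble of size $k$ consists of Riemannian metrics $g_1,\dots,g_k$ on $Z$ and weights $w_1,\dots,w_k>0$. Its norm and length are
\[
N_z(v)=\sum_{j=1}^kw_j\sqrt{g_{j,z}(v)},\qquad L(c)=\int_0^1N_{c(t)}(\dot c(t))\,\mathrm{d}t .
\]
Its error is
\begin{equation}\label{eq:error}
\sup_c\Big|\log\frac{L(c)}{l(c)}\Big|=\sup_{z,\,v\neq0}\Big|\log\frac{N_z(v)}{F_z(v)}\Big| .
\end{equation}
The infimum of the error over all ensembles of size $k$ is denoted $e_k$.
\end{definition}

The equality in Eq.~\ref{eq:error} is seen by taking short line segments. Since a member may be repeated, $e_k$ does not increase with $k$. We do not require the weights to sum to 1. In particular, if $a\leq N/F\leq b$ everywhere, then rescaling the weights gives an error of at most $\frac12\log(b/a)$.

\subsection{Small ensembles on a plane}
Expected length may depend on the direction in a convex way, as we shall see for Gaussian processes. The next lemma shows that a small ensemble is forced to be concave on some plane.

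\begin{lemma}\label{lem:plane}
Let $U,W\subseteq\RR^d$ be subspaces of dimensions $r,s\geq1$, and let $k\leq r\ns s$. For any ensemble of size $k$ and any $z\in Z$, there are unit vectors $x\in U$, $y\in W$ and a function $C:[0,1]\to(0,\infty)$ such that $C$ and $C^2$ are concave, and $C(t)$ lies between the two numbers
\[
N_z\big(\sqrt t\,x\pm\sqrt{1-t}\,y\big).
\]
\end{lemma}
\begin{proof}
The map $(x,y)\mapsto(g_1(x,y),\dots,g_{k-1}(x,y))$ on $U\times W$ is bilinear and $k-1<r\ns s$. It therefore vanishes at a pair of unit vectors $x,y$. Put
\[
a_j(t)=tg_j(x)+(1-t)g_j(y),\qquad C=\sum_{j=1}^kw_j\sqrt{a_j}.
\]
At the two vectors in the statement, $g_j$ equals $a_j(t)$ for $j<k$, and $g_k$ equals $a_k(t)\pm2\sqrt{t(1-t)}\,g_k(x,y)$. Hence $C(t)$ lies between the two values of $N$. Square roots and geometric means of positive affine functions are concave, so $C$ and $C^2=\sum_{i,j}w_iw_j\sqrt{a_ia_j}$ are concave.
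\end{proof}

\section{Ensembles in high codimension}\label{sec:rates}
We now let $n\to\infty$ with $d$ fixed. The following are the assumptions of \cite{EH19}, imposed uniformly over curves of unit speed, together with a smoothness condition.

\begin{definition}
The sequence $\phi_n$ is \emph{regular} if $f_1,\dots,f_n$ are independent, the covariance of $M_z$ is smooth in $z$, and for each $m$ the moments $\EE|\nabla f_i(z)\cdot v|^m$ are bounded uniformly in $n$, $i$, $z$ and unit vectors $v$.
\end{definition}

\subsection{Expansion of the expected norm}
We use the Taylor argument of \cite[Sec.~4.1]{EH19}, carried to higher order. For $p\geq1$, let $T_p$ be the Taylor polynomial of $\sqrt x$ at $x=1$ of degree $2p+1$. There is a constant $C_p$ with
\begin{equation}\label{eq:taylor}
|\sqrt x-T_p(x)|\leq C_p(x-1)^{2p+2}\qquad(x\geq0),
\end{equation}
because $(\sqrt x-T_p(x))/(x-1)^{2p+2}$ is continuous on $[0,\infty)$ and tends to 0 at infinity.

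Let $\phi_n$ be regular and let $v$ be a unit vector. Denote by $\kappa_j$ the average over $i$ of the $j$-th cumulant of $(\nabla f_i\cdot v)^2$. The $j$-th cumulant of $M(v)$ is $n^{1-j}\kappa_j$, so
\begin{equation}\label{eq:cumulants}
\EE(M(v)-1)^m=\sum_\pi\prod_{B\in\pi}n^{1-|B|}\kappa_{|B|}=\OO(n^{-\lceil m/2\rceil}).
\end{equation}
Here $\pi$ runs over the partitions of $\{1,\dots,m\}$ without singletons. It follows that $F(v)=\EE\,T_p(M(v))+\OO(n^{-p-1})$. For $p=1$ this is the expansion of \cite{EH19},
\begin{equation}\label{eq:expansion}
F(v)=1-\frac{V(v)}{8n}+\OO(n^{-2}),\qquad V(v)=n\operatorname{var}(M(v)),
\end{equation}
uniformly in $z$ and unit vectors $v$. Note that $V$ is a quartic form in $v$.

\subsection{Ensembles from sums of squares}
A representation of $V$ as a sum of squares, modulo $G$, produces an ensemble. We place the members at the vertices of a simplex, as in the classical cubature rules of degree two \cite{S71}. For each $m$, fix the vertices $u_0,\dots,u_m\in\RR^m$ of a regular simplex, scaled so that
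\begin{equation}\label{eq:simplex}
\sum_{j}u_j=0,\qquad\frac1{m+1}\sum_ju_ju_j^T=I .
\end{equation}

\begin{lemma}\label{lem:sos}
Suppose that Eq.~\ref{eq:expansion} holds. Let $q=(q_1,\dots,q_m)$ and $Q$ be quadratic forms that are smooth in $z$ and bounded on unit vectors, uniformly in $z$ and $n$. If $\|q\|^2=V+GQ$, then $e_{m+1}=\OO(n^{-3/2})$.
\end{lemma}
\begin{proof}
Take the weights $1/(m+1)$ and the members
\[
g_j=G+\frac{\inner{u_j}{q}}{\sqrt n}+\frac{Q}{4n},
\]
which are positive definite for large $n$. By Eq.~\ref{eq:simplex}, on unit vectors
\[
N=1+\frac{Q-\|q\|^2}{8n}+\OO(n^{-3/2})=1-\frac V{8n}+\OO(n^{-3/2}).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:upper}
Let $\phi_n$ be regular.
\begin{enumerate}
\item If $k>d(d+1)/2$, then $e_k=\OO(n^{-3/2})$.
\item If $p\geq1$ and $k\geq(d+1)\big(\binom{d+4p+1}{4p+2}+2\big)$, then $e_k=\OO(n^{-p-1})$.
\end{enumerate}
\end{proposition}
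\begin{proof}
Put $u=G^{1/2}v$. Let $\mathcal C$ be the covariance operator of $\sqrt n\,G^{-1/2}MG^{-1/2}$, acting on symmetric matrices with the trace inner product. It is smooth and uniformly bounded, and $V(v)=\inner{\mathcal C\,uu^T}{uu^T}$. The map $q(v)=(\mathcal C+I)^{1/2}uu^T$ has $d(d+1)/2$ components and $\|q\|^2=V+G^2$. The first claim follows from Lemma~\ref{lem:sos}.

For the second claim, first fix $z$. We use Richter's theorem \cite{R57}: given $m$ integrable functions on a probability space, some probability measure supported on at most $m+1$ points gives them the same integrals. For a symmetric matrix $g$, the function $v\mapsto T_p(g(v))$ on unit vectors is the restriction of a form of degree $4p+2$, with coefficients polynomial in $g$. Apply the theorem to the law of $M_z$, to these $\binom{d+4p+1}{4p+2}$ coefficients, and to the function
\[
g\mapsto\max_{G_z(v)=1}(g(v)-1)^{2p+2}.
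\]
The last function has mean $\OO(n^{-p-1})$ by Eq.~\ref{eq:cumulants} and polarization. By Eq.~\ref{eq:taylor}, the resulting semidefinite forms and weights have a norm $N$ with $|N-F|\leq Cn^{-p-1}\sqrt G$ at $z$, where $C$ does not depend on $z$ or $n$. By continuity, the same forms and weights satisfy this bound with $2C$ in a neighborhood of $z$.

Since $Z$ has dimension $d$, these neighborhoods have a locally finite open refinement $(U_\alpha)$ that splits into $d+1$ families, each consisting of disjoint sets. Let $(\chi_\alpha)$ be a subordinate smooth partition of unity, and let $g_{\alpha j},w_{\alpha j}$ be forms and weights that work on $U_\alpha$. For each family $\mathcal U$ and each $j$, take the member
\[
n^{-2p-2}G+\sum_{U_\alpha\in\mathcal U}\chi_\alpha^2w_{\alpha j}^2g_{\alpha j}
\]
with weight 1. On unit vectors the norm of this ensemble is $\sum_{\alpha,j}\chi_\alpha w_{\alpha j}\sqrt{g_{\alpha j}}+\OO(n^{-p-1})=F+\OO(n^{-p-1})$.
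\end{proof}

\subsection{The cost of each further order}
Any power of $1/n$ can thus be reached with a number of members that does not depend on $n$. We now show that this number must grow with both $d$ and $p$. The argument adapts the dimension count used for sums of squares of polynomials \cite{CLR95}.

\begin{proposition}\label{prop:lower}
Let $p\geq1$ and suppose that
\[
k\binom{d+1}2<\binom{d+2p+1}{2p+2}.
\]
Then there is a regular sequence, with independent and identically distributed linear components, such that $\liminf_{n\to\infty}n^pe_k>0$.
\end{proposition}
\begin{proof}
Let $\nu$ be the uniform distribution on the ball in $\RR^d$ with mean 0 and covariance $I$. The inner product of $L^2(\nu)$ is nondegenerate on polynomials. Hence, for each form $\theta$ of degree $2p+2$, there is a unique polynomial $P_\theta$ of degree at most $2p+2$ that is orthogonal to all polynomials of degree at most $2p+1$ and satisfies
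\[
\int\inner\xi v^{2p+2}P_\theta(\xi)\,\mathrm{d}\nu(\xi)=\theta(v).
\]
It depends linearly on $\theta$, so $(1+P_\theta)\nu$ is a probability measure for small $\theta$. Let $\xi_1,\xi_2,\dots$ be independent with this law, and put $f_i(z)=\inner{\xi_i}z$ on $Z=\RR^d$. The sequence is regular with $G=I$, and $\phi_n$ is almost surely an embedding for $n\geq d$.

The cumulants $\kappa_1,\dots,\kappa_p$ do not depend on $\theta$, and $\kappa_{p+1}$ exceeds its value at $\theta=0$ by $\theta(v)$. Put $\varepsilon=1/n$. In Eq.~\ref{eq:cumulants}, a partition with a block of size at least $p+1$ contributes $\OO(\varepsilon^{p+1})$, unless it consists of a single block of size $p+1$. Therefore, on unit vectors,
\[
F(v)=\Phi(\varepsilon,v)+b\,\varepsilon^p\theta(v)+\OO(\varepsilon^{p+1}),\qquad b=\binom{1/2}{p+1}\neq0 .
\]
Here $\Phi$ is the value of $\EE\,T_p(M(v))$ at $\theta=0$, a polynomial in $\varepsilon$.

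The forms $\theta$ make up a space of dimension $D=\binom{d+2p+1}{2p+2}$. Choose unit vectors $v_1,\dots,v_D$ such that $\theta\mapsto\vec\theta=(\theta(v_i))_i$ is bijective, and write $\vec\Phi(\varepsilon)=(\Phi(\varepsilon,v_i))_i$. The $D$ numbers $N_0(v_i)$ are algebraic functions of the $k\binom{d+1}2<D$ entries of the matrices $w_j^2g_{j,0}$. So there is a nonzero polynomial $H$ that vanishes at $(N_0(v_i))_i$ for every ensemble of size $k$. Write
\[
H(\vec\Phi(\varepsilon)+\varepsilon^p\zeta)=\varepsilon^a\big(H_0(\zeta)+\varepsilon H_1(\varepsilon,\zeta)\big)
\]
with polynomials $H_0\neq0$ and $H_1$. Now fix a small $\theta$ with $H_0(b\vec\theta)\neq0$.

Suppose that $n^pe_k\to0$ along a subsequence. Then there are ensembles with $(N_0(v_i))_i=\vec\Phi(\varepsilon)+\varepsilon^p\zeta_n$ and $\zeta_n\to b\vec\theta$. They satisfy $H_0(\zeta_n)+\varepsilon H_1(\varepsilon,\zeta_n)=0$. In the limit $H_0(b\vec\theta)=0$, a contradiction.
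\end{proof}

For $p=1$, the least size that improves the rate $1/n$ for all regular sequences therefore lies between $(d+2)(d+3)/12$ and $d(d+1)/2+1$.

\section{Gaussian processes}\label{sec:gp}
The examples above are generic. The Gaussian models used in practice have more structure, which allows explicit and sometimes exact answers.

\subsection{Definitions}
Following \cite{EH19}, a Gaussian process $(f_1,\dots,f_n)$ is \emph{symmetric} if its components are independent and share a kernel. Let $\mu$ be its mean and $\Sigma_z$ the covariance of $\nabla f_i(z)$, both smooth in $z$. Put $A=J_\mu^TJ_\mu/n$. Then
\[
G=A+\Sigma,\qquad V(v)=4A(v)\Sigma(v)+2\Sigma(v)^2=2\big(G(v)^2-A(v)^2\big).
\]
By rotation invariance, $F(v)=h_n(A(v))$ for unit vectors $v$, where
\[
h_n(\lambda)=\EE\Big(\frac1n\sum_{i=1}^n\big(\sqrt\lambda+\sqrt{1-\lambda}\,\gamma_i\big)^2\Big)^{1/2},\qquad0\leq\lambda\leq1,
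\]
and $\gamma$ is a standard Gaussian vector in $\RR^n$. This is the noncentral Nakagami mean that appears in \cite{PEEH23}. The summands have bounded moments, so Eqs.~\ref{eq:taylor} and~\ref{eq:cumulants} give
\begin{equation}\label{eq:h}
h_n(\lambda)=1-\frac{1-\lambda^2}{4n}+\OO(n^{-2})
\end{equation}
with an absolute constant. In particular, Eq.~\ref{eq:expansion} holds for all symmetric Gaussian processes.

\begin{proposition}\label{prop:gp}
Consider a symmetric Gaussian process. Let $\lambda_1\geq\dots\geq\lambda_d$ be the eigenvalues of $G^{-1}A$ at some point of $Z$.
\begin{enumerate}
\item If $r+s\leq d$ and $k\leq r\ns s$, then
\[
e_k\geq\frac{(\lambda_r-\lambda_{d+1-s})^2}{32n}-\OO(n^{-2}).
\]
\item If $k>d*d$, or if $k=d\in\{2,4,8\}$, then $e_k=\OO(n^{-3/2})$.
\end{enumerate}
The implied constant is absolute in the first claim and depends only on $d$ in the second.
\end{proposition}
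\begin{proof}
Take a $G$-orthonormal eigenbasis. Apply Lemma~\ref{lem:plane} with $U$ spanned by its first $r$ vectors and $W$ by its last $s$ vectors. Then $G(x,y)=A(x,y)=0$. With $a=A(x)\geq\lambda_r$ and $b=A(y)\leq\lambda_{d+1-s}$, the function $F$ equals $h_n(ta+(1-t)b)$ at both vectors $\sqrt t\,x\pm\sqrt{1-t}\,y$. If the ensemble has error $\eta$, then $C(t)$ is within a factor $e^{\eta}$ of this value. Concavity of $C$ and Eq.~\ref{eq:h} give
\[
e^{2\eta}\geq\frac{h_n(a)+h_n(b)}{2h_n((a+b)/2)}=1+\frac{(a-b)^2}{16n}+\OO(n^{-2}),
\]
which proves the first claim.

For the second, put $u=G^{1/2}v$ and $B=G^{-1/2}AG^{-1/2}$, so that $0\preceq B\preceq I$. Let $\beta:\RR^d\times\RR^d\to\RR^{d*d}$ be normed and put
\[
q(v)=\sqrt2\,\beta\big((2I+B)^{1/2}u,(2I-B)^{1/2}u\big).
\]
Then $\|q(v)\|^2=8G(v)^2-2A(v)^2=V(v)+6G(v)^2$, and Lemma~\ref{lem:sos} applies.

If $d=2,4,8$, identify $\RR^d$ with the complex numbers, quaternions or octonions. The product $\bar u\cdot(Bu)$ has real part $\inner u{Bu}=A(v)$. So $q(v)=\sqrt2\operatorname{Im}(\bar u\cdot(Bu))$ has $d-1$ components and
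\[
\|q(v)\|^2=2\|u\|^2\|Bu\|^2-2A(v)^2=V(v)+G(v)\big(2\|Bu\|^2-2G(v)\big).
\]
Lemma~\ref{lem:sos} applies again.
\end{proof}

\begin{remark}
The lower bound depends on the weights being positive, as they are for any random metric. The signed combination
\[
\Big(3-\frac1{4n}\Big)\sqrt{G(v)}-\sqrt{G(v)+A(v)/\sqrt n}-\sqrt{G(v)-A(v)/\sqrt n}
\]
equals $F(v)(1+\OO(n^{-2}))$ in every dimension.
\end{remark}

\subsection{Latent variable models with RBF kernel}
A GPLVM \cite{L05} has a prior kernel $K$, finitely many distinct latent points $z_i\in\RR^d$, and a noise variance $\sigma_1^2\geq0$. The observations in $\RR^n$ form the columns of a matrix $Y$. Put $R=(K(z_i,z_j))_{ij}+\sigma_1^2I$ and let $K_z$ be the column vector $(K(z_i,z))_i$. The posterior is the symmetric Gaussian process on $Z=\RR^d$ with
\[
\text{mean}\quad YR^{-1}K_z,\qquad\text{kernel}\quad K(z,z')-K_z^TR^{-1}K_{z'} .
\]
We first take the RBF kernel $K(z,z')=\sigma_0^2\exp(-\|z-z'\|^2/2\omega^2)$. Its spectral density is positive, so $R$ and $\Sigma_z$ are positive definite.

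\begin{proposition}\label{prop:rbf}
Consider a GPLVM with RBF kernel, and fix its latent points and hyperparameters. Suppose that $Y^TY/n$ converges to a nonzero matrix as $n\to\infty$. Then
\[
\liminf_{n\to\infty}n\,e_k>0\qquad\text{for all }k<d .
\]
If $d=2,4,8$, then $e_d=\OO(n^{-3/2})$, so exactly $d$ members are needed to improve the rate $1/n$.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:gp} with $r=1$ and $s=d-1$, it suffices to find a point where $\lambda_1-\lambda_2$ has a positive limit. Let $\Gamma$ be the limit of $R^{-1}Y^TYR^{-1}/n$, a nonzero positive semidefinite matrix. Then $A_z$ converges to
\[
A^\infty_z=\sum_{i,j}\Gamma_{ij}\,a_i(z)a_j(z)^T,\qquad a_i(z)=\omega^{-2}K(z_i,z)(z_i-z),
\]
while $\Sigma_z$ does not depend on $n$. Only indices in $\mathcal I=\{i:\Gamma_{ii}>0\}$ contribute to the sum.

Choose $u$ with $\|u\|=1$ such that $\inner u{z_i}$ has a unique maximizer $i_0\in\mathcal I$. Let $z=\tau u$ with $\tau\to\infty$. Then $\|a_i(z)\|/\|a_{i_0}(z)\|\to0$ for the other $i\in\mathcal I$, and hence
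\[
A_z^\infty/\|a_{i_0}(z)\|^2\to\Gamma_{i_0i_0}uu^T,\qquad A_z^\infty+\Sigma_z\to\sigma_0^2\omega^{-2}I .
\]
For large $\tau$ the top eigenvalue of $(A_z^\infty+\Sigma_z)^{-1}A_z^\infty$ is therefore simple. Any such point will do.
\end{proof}

\subsection{Latent variable models with linear kernel}
Now take $K(z,z')=z^Tz'$, as in \cite[Ex.~5.1]{EH19}. Let $d=r+s$ with $r,s\geq1$, and let $n\geq d$. Suppose that $r$ linearly independent observations are made without noise at the first $r$ basis vectors. Writing vectors as $(x,y)\in\RR^r\times\RR^s$, the posterior is
\begin{equation}\label{eq:linear}
f(x,y)=Yx+\Xi y,
\end{equation}
where $\Xi$ is an $n\times s$ matrix with independent standard Gaussian entries. After a linear change of the coordinate $x$ we may assume that $Y^TY=nI$. Then $G=I$, and $F(v)=h_n(\|x\|^2)$ for unit vectors $v=(x,y)$.

A \emph{realization} is the metric obtained by fixing $\Xi$ such that Eq.~\ref{eq:linear} is injective. Since $n\geq d$, an isometric embedding of a subspace of a $d$-dimensional Euclidean space into $\RR^n$ extends to the whole space. So the realizations are exactly the constant metrics that restrict to $\|x\|^2$ on $\RR^r\times\{0\}$. Let $e_k^*\geq e_k$ be the infimum of the error over ensembles of $k$ realizations. This is the error of an optimal cubature rule for the posterior, with $k$ nodes and positive weights.

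\subsubsection{Improving on a single metric}
The first threshold holds for each $n$, and it needs an exact version of the convexity visible in Eq.~\ref{eq:h}.

\begin{lemma}\label{lem:convex}
For every $n\geq1$, the function $h_n^2$ is strictly convex on $[0,1]$.
\end{lemma}
\begin{proof}
For $m\in\RR^n$ write $\EE\|m+\gamma\|=\varphi(t)$, where $t=\|m\|^2/2$. The function $\varphi$ is positive and smooth on $[0,\infty)$. Now $\EE\|m+\sqrt\tau\gamma\|$ solves the heat equation $\partial_\tau=\frac12\Delta_m$, and is multiplied by $\rho$ under $(m,\tau)\mapsto(\rho m,\rho^2\tau)$. Differentiating at $\rho=\tau=1$ gives
\begin{equation}\label{eq:ode}
2t\varphi''+n\varphi'=\varphi-2t\varphi' .
\end{equation}
The left side is $\Delta_m\EE\|m+\gamma\|$. It is positive, because the Laplacian of the norm is a nonzero positive measure. Hence $\varphi-2t\varphi'>0$. Also $t^{n/2}\varphi'$ is strictly increasing and $n\varphi'(0)=\varphi(0)$, so $\varphi'>0$.

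Differentiating Eq.~\ref{eq:ode} gives $2t\varphi'''=-(n+2+2t)\varphi''-\varphi'$. For $\psi=\varphi\varphi''+(\varphi')^2=\frac12(\varphi^2)''$ we then find
\[
2t\psi'+(n+2t)\psi=-2\varphi''(\varphi-2t\varphi').
\]
Since $\varphi''(0)=-\varphi'(0)/(n+2)<0$, we have $\psi(0)>0$. At a first zero of $\psi$ we would have $\varphi''=-(\varphi')^2/\varphi<0$ and thus $\psi'>0$, which is impossible. So $(\varphi^2)''>0$. Finally, for $\lambda<1$,
\[
h_n(\lambda)^2=\frac{1-\lambda}n\,\varphi\Big(\frac{n\lambda}{2(1-\lambda)}\Big)^2 .
\]
Its second derivative is a positive multiple of $(\varphi^2)''$, and $h_n$ is continuous at 1.
\end{proof}

Let $\ell_n(\lambda)=\lambda+(1-\lambda)h_n(0)^2$ be the chord of $h_n^2$. By Eq.~\ref{eq:h},
\begin{equation}\label{eq:chord}
\frac{\sqrt{\ell_n(\lambda)}}{h_n(\lambda)}=1+\frac{\lambda(1-\lambda)}{4n}+\OO(n^{-2}).
\end{equation}

\begin{proposition}\label{prop:first}
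Consider the process in Eq.~\ref{eq:linear}, for any $n\geq d$.
\begin{enumerate}
\item If $k\leq r\ns s$, then
\[
e_k=e_k^*=e_1=\frac14\log\max_{[0,1]}\frac{\ell_n}{h_n^2}=\frac1{32n}+\OO(n^{-2}).
\]
\item If $k>r\ns s$, then $e_k\leq e_k^*<e_1$. Moreover, $\limsup_{n\to\infty}n\,e_k^*<1/32$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let an ensemble of size $k\leq r\ns s$ have error $\eta$. Lemma~\ref{lem:plane}, applied to the two factors of $\RR^r\times\RR^s$, gives a concave function $C^2$ with $e^{-2\eta}h_n^2\leq C^2\leq e^{2\eta}h_n^2$. A concave function lies above its chord, so $C^2\geq e^{-2\eta}\ell_n$. Hence $e^{4\eta}\geq\max\ell_n/h_n^2$.

Conversely, consider the realization $\bar g(v)=\|x\|^2+h_n(0)^2\|y\|^2$. On unit vectors it equals $\ell_n(\lambda)$, where $\lambda=\|x\|^2$. By Lemma~\ref{lem:convex} we have $\ell_n\geq h_n^2$, so $\bar g$ attains the bound with a suitable weight. The expansion follows from Eq.~\ref{eq:chord}.

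For the second claim let $\beta:\RR^r\times\RR^s\to\RR^m$ be nonsingular, with $m=k-1$. By compactness we may scale it so that
\[
\delta\|x\|^2\|y\|^2\leq\|\beta(x,y)\|^2\leq\|x\|^2\|y\|^2
\]
for some $\delta>0$. For small $\rho>0$ the forms $g_j=\bar g+\rho\inner{u_j}\beta$, $j=0,\dots,m$, are realizations. With equal weights, Eq.~\ref{eq:simplex} gives on unit vectors
\begin{equation}\label{eq:perturb}
N=\sqrt{\ell_n}-\frac{\rho^2\|\beta\|^2}{8\ell_n^{3/2}}+\OO(\rho^3\|\beta\|^3).
\end{equation}
Fix $n$. The function $\ell_n-h_n^2$ is strictly concave and vanishes at 0 and 1, so it is at least a positive multiple of $\lambda(1-\lambda)$. For small $\rho$ we thus have $h_n^2\leq N^2\leq\ell_n$, and $N^2<\ell_n$ when $0<\lambda<1$. When $\lambda\in\{0,1\}$ we have $N=h_n$. By compactness $\max N^2/h_n^2<\max\ell_n/h_n^2$, and rescaling the weights gives $e_k^*<e_1$.

Now take $\rho^2=2/n$ and let $n\to\infty$. By Eqs.~\ref{eq:chord} and~\ref{eq:perturb},
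\[
\frac NF=1+\frac{\lambda(1-\lambda)-\|\beta\|^2}{4n}+\OO(n^{-3/2}).
\]
The numerator lies between $0$ and $(1-\delta)/4$. Rescaling the weights gives
\begin{equation}\label{eq:delta}
e_k^*\leq\frac{1-\delta}{32n}+\OO(n^{-3/2}),
\end{equation}
which completes the proof.
\end{proof}

By Eq.~\ref{eq:h}, the expected metric has error $1/(4n)+\OO(n^{-2})$ in this model. The best single metric thus gains a factor 8, and the next $r\ns s-1$ members gain nothing.

\subsubsection{Improving the rate}
To treat the second threshold we must allow members that are nearly degenerate, or far from $G$ with small weights. The following standard fact will let us discard them.

\begin{lemma}\label{lem:indep}
Let $H_1,\dots,H_m$ be nonzero positive semidefinite quadratic forms on $\RR^d$, no two of them proportional. If $R_1,\dots,R_m$ are rational functions and $\sum_iR_i\sqrt{H_i}=0$ on a dense open subset of $\RR^d$, then every $R_i$ is zero.
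\end{lemma}
\begin{proof}
Otherwise, delete the terms with $R_i=0$. By continuity the identity holds wherever the $R_i$ are defined. Restrict it to a generic affine line. There the $R_i$ are nonzero, and the $H_i$ are nonnegative polynomials of degree two, no two of them proportional. They therefore have no common complex roots.

If some $H_i$ has a nonreal root, analytic continuation around it changes the sign of the $i$-th term only, so $R_i=0$. If not, each $\sqrt{H_i}$ is the absolute value of an affine function, and their zeros are distinct. Comparing the rational identities on the two sides of one zero again gives $R_i=0$ for some $i$. Both cases are contradictions.
\end{proof}

The last step of the next proof reads off a normed map from derivatives transverse to a subspace. This idea comes from the hidden bilinear maps of quadratic maps between spheres \cite{L85,Y86}.

\begin{proposition}\label{prop:second}
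Consider the process in Eq.~\ref{eq:linear}. If $k>r*s$, then $e_k^*=\OO(n^{-3/2})$. If $k\leq r*s$, then $\liminf_{n\to\infty}n\,e_k^*>0$.
\end{proposition}
\begin{proof}
The first claim is Eq.~\ref{eq:delta} with a normed map, for which $\delta=1$. For the second we assume that $\liminf n\,e_k^*=0$ and construct a normed map into $\RR^{k-1}$.

\emph{An analytic family.} For $v=(x,y)\neq0$ put
\[
P_\varepsilon(v)=\|v\|\Big(1-\frac\varepsilon4\Big(1-\frac{\|x\|^4}{\|v\|^4}\Big)\Big).
\]
By Eq.~\ref{eq:h}, $F=P_{1/n}+\OO(n^{-2})$ on unit vectors. Absorb the weights into the members. Let $S$ be the set of tuples $(\varepsilon,\theta,g_1,\dots,g_k)$ such that $\varepsilon>0$, each $g_j$ is positive definite and restricts to a multiple of $\|x\|^2$ on $\RR^r\times\{0\}$, and
\[
\Big|\sum_j\sqrt{g_j(v)}-P_\varepsilon(v)\Big|\leq\theta\varepsilon\|v\|\qquad\text{for all }v\neq0 .
\]
The set $S$ is semialgebraic by the Tarski--Seidenberg theorem. By assumption it contains points with $\varepsilon,\theta\to0$, and along these the $g_j$ are bounded. So its closure contains a point with $\varepsilon=\theta=0$.

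The curve selection lemma \cite[Prop.~8.1.13]{BCR98} gives a real analytic curve, with parameter $\tau$, that passes through this point at $\tau=0$ and lies in $S$ for small $\tau>0$. After replacing $\tau$ by $\tau^2$ we can write
\[
g_j=\tau^{2a_j}(H_j+\OO(\tau)),
\]
with integers $a_j\geq0$ and nonzero positive semidefinite forms $H_j$. Let $m$ be the order of vanishing of $\varepsilon(\tau)$. Since $\theta=\OO(\tau)$,
\begin{equation}\label{eq:family}
\sum_j\sqrt{g_j(v)}-P_\varepsilon(v)=\OO(\tau^{m+1}).
\end{equation}

\emph{Discarding members.} Where $H_j(v)\neq0$, the function $\sqrt{g_j(v)}$ is a power series in $\tau$ that begins with $\tau^{a_j}\sqrt{H_j(v)}$. Each coefficient is $\sqrt{H_j(v)}$ times a rational function of $v$. Likewise, each coefficient of $P_\varepsilon(v)$ is $\|v\|$ times a rational function. Group the terms of Eq.~\ref{eq:family} according to proportionality of the $H_j$, and put $P_\varepsilon$ in the group of $\|v\|^2$. By Lemma~\ref{lem:indep}, the coefficients of $\tau^0,\dots,\tau^m$ vanish in each group separately.

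In a group other than that of $\|v\|^2$, the leading coefficient is a sum of positive terms. All its members therefore have $a_j>m$, and we discard them. Eq.~\ref{eq:family} remains true. Each remaining $H_j$ is a positive multiple of $\|v\|^2$, so the left side of Eq.~\ref{eq:family} is now jointly analytic in $(\tau,v)$ near $\{0\}\times\{\|v\|=1\}$. It is divisible by $\tau^{m+1}$. Hence this function \emph{and its first two derivatives in $v$} are $o(\varepsilon)$ as $\tau\to0$, uniformly on the unit sphere.

\emph{The normed map.} Write the remaining members as
\[
g_j(v)=w_j^2\big(\|x\|^2+2b_j(x,y)+c_j(y)\big),
\]
with $w_j>0$, $b_j$ bilinear and $c_j$ quadratic. For $\|x\|=\|y\|=1$ and $v=(x,\rho y)$,
\begin{align*}
\sqrt{g_j(v)}&=w_j\Big(1+\rho\,b_j(x,y)+\frac{\rho^2}2\big(c_j(y)-b_j(x,y)^2\big)\Big)+\OO(\rho^3),\\
P_\varepsilon(v)&=1+\frac{\rho^2}2(1-\varepsilon)+\OO(\rho^4).
\end{align*}
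Comparing derivatives at $\rho=0$ gives, uniformly in $x$ and $y$,
\begin{equation}\label{eq:three}
\sum_jw_j=1+o(\varepsilon),\quad\ \sum_jw_jb_j=o(\varepsilon),\quad\ \sum_jw_j(c_j-b_j^2)=1-\varepsilon+o(\varepsilon).
\end{equation}
At $v=(0,y)$ we have $\sum_jw_j\sqrt{c_j(y)}=1-\varepsilon/4+o(\varepsilon)$. By the Cauchy--Schwarz inequality, $\sum_jw_jc_j(y)\geq1-\varepsilon/2-o(\varepsilon)$. Thus the quadratic form
\[
D(y)=\sum_jw_jc_j(y)-(1-\varepsilon)\|y\|^2
\]
is at least $\varepsilon\|y\|^2/3$ for small $\tau$. Define the bilinear map
\[
\beta_\tau(x,y)=\big(\sqrt{w_j}\,b_j(x,D^{-1/2}y)\big)_j .
\]
The third relation in Eq.~\ref{eq:three} says that $\sum_jw_jb_j(x,y)^2=\|x\|^2D(y)+o(\varepsilon)\|x\|^2\|y\|^2$ for all $x,y$. Therefore $\|\beta_\tau(x,y)\|=(1+o(1))\|x\|\|y\|$. By the first two relations, the vector $(\sqrt{w_j})_j$ has norm $1+o(1)$, and its inner product with $\beta_\tau(x,y)$ is $o(\sqrt\varepsilon)\|x\|\|y\|$. Along a subsequence, $\beta_\tau$ converges to a normed bilinear map whose image is orthogonal to a vector of norm 1. There are at most $k$ coordinates, so $r*s\leq k-1$.
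\end{proof}

\begin{example}
Suppose that $\min(r,s)\leq9$, which is always the case when $d\leq19$. The two thresholds then coincide, and they hold for arbitrary ensembles. We have $e_k=e_1$ for $k\leq r*s$, and with one more member the error falls to $\OO(n^{-3/2})$. For $r=s=4$ this happens at $k=5$. For $r=s=5$ it does not happen until $k=9$, and $k=9$ is still enough for $r=s=8$.
\end{example}

\begin{example}
Let $r=s=16$. No ensemble of 23 metrics is more accurate than the best single metric, while 24 realizations are. The best 29 realizations still have an error of order $1/n$, and 33 realizations reach $\OO(n^{-3/2})$.
\end{example}

\section{Concluding remarks}
The rate $1/n$ of \cite{EH19} is shared by all sufficiently small ensembles, however their members are chosen. Passing it takes on the order of $d^2$ metrics for general independent outputs and at least $d$ for the RBF model. For the linear model it takes exactly $r*s+1$ realizations, and any improvement on a single metric takes exactly $r\ns s+1$ members.

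These results concern the lengths of all curves. They make no claim about approximating only the distances between endpoints. Three gaps also remain. For the RBF model with $d\neq2,4,8$, we have placed the threshold between $d$ and $d*d+1$. For the linear model with $r\ns s<r*s$, we do not know whether metrics that are not realizations can pass the rate $1/n$ with fewer than $r*s+1$ members. Finally, for $p\geq2$ the exponents in Propositions~\ref{prop:upper} and~\ref{prop:lower} do not match.

\begin{thebibliography}{99}

\bibitem{AHH18}
G.~Arvanitidis, L.~K. Hansen, and S.~Hauberg.
Latent space oddity: on the curvature of deep generative models.
In \emph{ICLR}, 2018.

\bibitem{BCR98}
J.~Bochnak, M.~Coste, and M.-F. Roy.
\emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{BLM89}
J.~Bourgain, J.~Lindenstrauss, and V.~Milman.
Approximation of zonoids by zonotopes.
\emph{Acta Math.}, 162:73--141, 1989.

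\bibitem{CLR95}
M.~D. Choi, T.~Y. Lam, and B.~Reznick.
Sums of squares of real polynomials.
\emph{Proc. Sympos. Pure Math.}, 58(2):103--126, 1995.

\bibitem{EH19}
D.~Eklund and S.~Hauberg.
Expected path length on random manifolds.
arXiv:1908.07377, 2019.

\bibitem{JLLS23}
A.~Jambulapati, J.~R. Lee, Y.~P. Liu, and A.~Sidford.
Sparsifying sums of norms.
In \emph{FOCS}, 2023.

\bibitem{L85}
K.~Y. Lam.
Some new results on composition of quadratic forms.
\emph{Invent. Math.}, 79:467--474, 1985.

\bibitem{LY89}
K.~Y. Lam and P.~Yiu.
Geometry of normed bilinear maps and the 16-square problem.
\emph{Math. Ann.}, 284:437--447, 1989.

\bibitem{L05}
N.~Lawrence.
Probabilistic non-linear principal component analysis with Gaussian process latent variable models.
\emph{J. Mach. Learn. Res.}, 6:1783--1816, 2005.

\bibitem{M22}
L.~Mathis.
Gaussian zonoids, Gaussian determinants and Gaussian random fields.
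arXiv preprint, 2022.

\bibitem{PEEH23}
A.~Pouplin, D.~Eklund, C.~H. Ek, and S.~Hauberg.
Identifying latent distances with Finslerian geometry.
\emph{Trans. Mach. Learn. Res.}, 2023. arXiv:2212.10010.

\bibitem{R57}
H.~Richter.
Parameterfreie Absch\"atzung und Realisierung von Erwartungswerten.
\emph{Bl. Deutsch. Ges. Versicherungsmath.}, 3:147--162, 1957.

\bibitem{RZ26}
D.~Ryabogin and A.~Zvavitch.
Zonoids whose polars are zonoids: the Banach--Mazur distance need not tend to one.
arXiv:2609.10852, 2026.

\bibitem{S00}
D.~B. Shapiro.
\emph{Compositions of Quadratic Forms}. De Gruyter, 2000.

\bibitem{S71}
A.~H. Stroud.
\emph{Approximate Calculation of Multiple Integrals}. Prentice-Hall, 1971.

\bibitem{SMH24}
S.~Syrota, P.~Moreno-Mu\~noz, and S.~Hauberg.
Decoder ensembling for learned latent geometries.
arXiv:2408.07507, 2024.

\bibitem{THVL14}
A.~Tosi, S.~Hauberg, A.~Vellido, and N.~D. Lawrence.
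Metrics for probabilistic geometries.
In \emph{UAI}, 2014.

\bibitem{Y86}
P.~Yiu.
Quadratic forms between spheres and the non-existence of sums of squares formulae.
\emph{Math. Proc. Cambridge Philos. Soc.}, 100:493--504, 1986.

\end{thebibliography}

\end{document}
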